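# Calibrating Generative Models in an Optimal Number of Fine-tuning Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum entropy theorem used by Smith, Diamant and Trippe to calibrate generative models identifies the closest calibrated distribution as an exponential tilt of the base model. It requires an interior target and does not bound the cost of finding the tilt. For bounded statistics, we prove a constructive version that needs no interior condition and whose cost does not depend on the number of constraints. Suppose some calibrated distribution lies within Kullback–Leibler (KL) divergence $D$ of the base model. Given $N\ge\mathrm{poly}(D,1/\varepsilon)$ samples in total,
$$O\Bigg(1+\bigg(\frac{D}{\varepsilon\sqrt{\log N\,(D+\log N)}}\bigg)^{2/3}\Bigg)$$
rounds of reward fine-tuning yield a tilt with calibration error $\varepsilon$ and no excess KL divergence. In high dimension, this count is optimal up to a universal constant. Optimality holds against arbitrary rewards when $D\le\log N$, and against rewards linear in the statistic when $D\le\varepsilon^{-4}\log N$.

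## 1 Introduction

Calibration adjusts a generative model so that chosen statistics of its samples have prescribed means, while changing the model as little as possible. Smith et al. (2026, Theorem 2.1) base their CGM-reward algorithm on the maximum entropy theorem: if the target is in the relative interior of the attainable moments, the optimal adjustment is an exponential tilt. They estimate the tilt from one batch of base samples, and prove consistency and asymptotic normality for a fixed problem. In their simulations, the estimate typically fails to exist beyond about thirty constraints.

One remedy is to fine-tune, sample from the new model, revise the reward, and repeat. Each repetition must wait for a fine-tuning run, so the number of rounds is a central cost. We strengthen the maximum entropy theorem to a finite-sample guarantee for such a procedure (Theorem 2.1) and prove matching lower bounds (Theorem 3.1).

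**Problem statement.** Let $P$ be the base model, $h$ a statistic with values in $\mathbb R^d$, and $h^*$ its target. Put $g=h-h^*$. We assume that $g$ is bounded, as in all experiments of Smith et al., and scale it so that $\|g\|\le1$ in Euclidean norm. A distribution $q$ is *calibrated* if $\mathbb E_qg=0$.

A *reward* is a real measurable function $r$ with $\mathbb E_Pe^r<\infty$. Exact fine-tuning to $r$ produces $p_r\propto e^rP$. For a *linear* reward $r=\alpha^\top g$ we write $p_\alpha$.

A procedure with $R\ge1$ rounds and $N$ samples works as follows. In each round it lists rewards, using earlier samples and its own randomness, and receives one independent draw from $p_r$ for each entry of the list. After at most $N$ draws in total, it outputs a final reward. It knows $h$, $h^*$, the tolerance $\varepsilon$ and the bound $D$, and learns about $P$ only through the draws. The governing quantity is
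$$Q=\frac{D}{\varepsilon\sqrt{\log N\,(D+\log N)}}. \tag{1}$$

**Related work.** Approximately calibrated tilts are known to exist without an interior condition (Altun and Smola, 2006; Dudík et al., 2007). Our contribution is the optimal cost of finding one.

For a single round, King-Roskamp et al. (2026) prove an $N^{-1/2}$ rate for penalized maximum entropy, with a constant exponential in the norm of the tilt parameter. With many rounds, existing optimization methods can be applied to the dual problem. Accelerated gradient descent needs $O(\sqrt D/\varepsilon)$ gradients (Kim and Fessler, 2021), and ball acceleration leads to $\widetilde O((D/\varepsilon)^{2/3})$ rounds (Carmon et al., 2020, 2021). Since $Q^{2/3}\le(D/(\varepsilon^2\log N))^{1/3}$, our bound improves polynomially on each. We know of no earlier matching lower bound for this problem.

Appendix A gives further comparisons and credits the techniques we use.

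## 2 Solving the Maximum Entropy Problem by Iterated Tilting

We state the guarantee and then describe the algorithm. Throughout, $c$ and $C$ are positive universal constants.

### 2.1 A Constructive Maximum Entropy Theorem

> **Theorem 2.1.** Let $0<\varepsilon\le1/2$, $D>0$ and $N\ge((2+D)/\varepsilon)^C$. Suppose some calibrated distribution has KL divergence at most $D$ from $P$. Algorithm 1 uses linear rewards, at most $N$ samples and at most $1+CQ^{2/3}$ rounds. With probability at least $1-N^{-1/4}$, its output $\widehat\alpha$ satisfies
> $$\|\mathbb E_{p_{\widehat\alpha}}h-h^*\|\le\varepsilon \tag{2}$$
> and, for every calibrated $q$,
> $$\mathrm{KL}(q\|p_{\widehat\alpha})+\mathrm{KL}(p_{\widehat\alpha}\|P)\le\mathrm{KL}(q\|P). \tag{3}$$

By (3), the output is at least as close to $P$ as the exact solution, even if $D$ is a loose bound. It also approximates that solution.

**Corollary 2.2.** *Under the hypothesis of Theorem 2.1, the maximum entropy solution $p^*$ exists. On the success event, $\mathrm{KL}(p^*\|p_{\widehat\alpha})$ is at most a deterministic quantity that tends to zero with $\varepsilon$. If $p^*=p_{\alpha^*}$, as happens for a relative interior target, then*
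$$\mathrm{KL}(p^*\|p_{\widehat\alpha})+\mathrm{KL}(p_{\widehat\alpha}\|p^*)\le\varepsilon\|\alpha^*\|.$$

Appendix B proves both results. It also recovers the theorem of Smith et al. for bounded statistics by letting $\varepsilon\to0$.

For example, their high-dimensional simulation moves $k$ independent indicators from mean $0.5$ to $0.8$, so $D\approx0.19k$. After rescaling by $\sqrt k$, Theorem 2.1 gives root-mean-square error $\varepsilon$ with $\mathrm{poly}(k/\varepsilon)$ samples and $O((k/\varepsilon^2)^{1/3})$ rounds. The algorithm makes no use of the independence.

### 2.2 The Algorithm

**The dual objective.** Let $F(\alpha)=\log\mathbb E_Pe^{\alpha^\top g}$, so that $\nabla F(\alpha)=\mathbb E_{p_\alpha}g$. Both (2) and (3) follow once we find a point at which
$$f_0(\alpha)=F(\alpha)+\frac\varepsilon2\sqrt{(\varepsilon/4)^2+\|\alpha\|^2}$$
has a small gradient.

**What one round reveals.** Importance sampling from $p_y$ estimates $\nabla F$ within distance of order $\log N$ from $y$. Random rewards extend this range. Define
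$$F_t(\alpha)=\mathbb EF(\alpha+tG),\qquad G\sim\mathcal N(0,I_d).$$
Samples from the tilts $p_{y+tG}$ estimate $\nabla F_t$ within distance of order $t\sqrt{\log N}$. Although the perturbation has norm about $t\sqrt d$, it changes the objective by at most $t^2/2$. We can therefore take $t^2$ proportional to the remaining optimality gap.

**Combining the rounds.** Each round minimizes a known modification of $F_t$ over a ball. An accelerated proximal method combines these minimizations to shrink the gap. Successively stronger quadratic penalties then turn small gaps into a small gradient.

**Algorithm 1: Iterated tilting.**

1. If $D\le\varepsilon^2/2$, return $0$. Otherwise set $\gamma=\frac12\log N$, $\alpha_0=0$, and
$$\Delta_s=16^{-s}D,\qquad B_s=48\cdot8^{-s}D/\varepsilon,\qquad\lambda_s=2\Delta_s/B_s^2.$$
Let $S$ be the first $s\ge0$ with $B_s\le\gamma/4$. Once $\alpha_s$ is available, put $f_{s+1}=f_s+\frac{\lambda_s}2\|\cdot-\alpha_s\|^2$.
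2. For $s=0,\dots,S-1$:
   - Set $t_s=\sqrt{\Delta_s}/4$ if $\Delta_s>\gamma$, and $t_s=0$ otherwise. Set $a_s=\frac14\max\{\gamma,\sqrt{\gamma\Delta_s}\}$.
   - Apply the method of Proposition B.5 to $f_{s+1}-F+F_{t_s}$, with start $\alpha_s$, radius $a_s$, gap bound $2\Delta_s$ and distance bound $2B_s$. Call the result $\alpha_{s+1}$.
3. With one round from $p_{\alpha_S}$, find $\alpha$ within $\varepsilon/24$ of the minimizer of $f_{S+1}$ over the ball of radius $B_S$ about $\alpha_S$.
4. Return $\widehat\alpha=\alpha$ if $\|\alpha\|\ge\varepsilon/4$, and $\widehat\alpha=0$ otherwise.

When $D\le\gamma$, each round uses a single reward. For any $D$, the *unperturbed variant* with $t_s=0$ and $a_s=\gamma/4$ also uses one reward per round, with $\|\alpha\|\le CD/\varepsilon$. It attains (2) and (3) in at most $1+C(D/(\varepsilon\log N))^{2/3}$ rounds.

## 3 Lower Bounds: Determining How Many Rounds Are Needed

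The following bounds hold even when the target is interior and the output is allowed twice the KL budget.

> **Theorem 3.1.** Let $0<\varepsilon\le1/2$, $D>0$, $N\ge1/\varepsilon$ and $d\ge C(D/\varepsilon^2+\log N)$. Let $h(x)=x$ on the unit ball of $\mathbb R^d$, and let $h^*=0$. Consider a procedure with $R$ rounds and $N$ samples in one of the following cases. Restrictions on rewards include the final reward.
>
> (a) The rewards are arbitrary, and $R\le c\big(D/(\varepsilon(D+\log N))\big)^{2/3}$.
>
> (b) The rewards are linear, and $R\le c\min\{Q^{2/3},\varepsilon^{-2}\}$.
>
> (c) The rewards are linear with $\|\alpha\|^2\le d\log N$, and $R\le c\min\{(D/(\varepsilon\log N))^{2/3},\varepsilon^{-2}\}$.
>
> Then there is a base model $P$ for which $h^*$ is interior and some calibrated distribution has divergence at most $D$, but with probability at least $3/4$ the output $\widehat p$ has
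> $$\|\mathbb E_{\widehat p}h-h^*\|>\varepsilon\quad\text{or}\quad\mathrm{KL}(\widehat p\|P)>2D.$$

The proof is in Appendix C.

**Optimality.** Part (a) matches Theorem 2.1 when $D\le\log N$. This covers every fixed $D$ as $\varepsilon\to0$, and in that regime nonlinear rewards save at most a constant factor. Part (b) matches Theorem 2.1 whenever $D\le\varepsilon^{-4}\log N$. Part (c) shows that, for $\log N\ll D\ll\varepsilon^{-4}\log N$, an optimal linear procedure must use parameters whose norm grows with $d$, as our random rewards do.

**Samples for a fixed number of rounds.** Since $Q\asymp\varepsilon^{-1}\min\{D/\log N,\sqrt{D/\log N}\}$, solving Theorems 2.1 and 3.1(b) for $N$ gives the following trade-off.

**Corollary 3.2.** *Let $1\le R\le c\varepsilon^{-2}$. Let $N_R$ be the least budget with which $R$ rounds of linear rewards attain (2) and (3) with probability $3/4$, in every dimension and on every model satisfying the hypothesis of Theorem 2.1. Then*
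$$\log N_R+\log\frac{2+D}\varepsilon\ \asymp\ \min\Big\{\frac D{\varepsilon R^{3/2}},\frac D{\varepsilon^2R^3}\Big\}+\log\frac{2+D}\varepsilon.$$

In particular, for fixed $D$ and small $\varepsilon$, one-round methods such as CGM-reward need $e^{\Omega(D/\varepsilon)}$ samples in the worst case.

## 4 Conclusion

For bounded statistics, one number, the KL distance to calibration, controls the cost of solving the maximum entropy problem to a given accuracy. We have determined the resulting number of rounds up to constants over the ranges stated above.

The analysis treats each fine-tuning step as exact, and we have not optimized the polynomial lower limit on $N$. The lower bounds concern sample access in high dimension. They do not cover methods that inspect model weights or likelihood gradients, such as CGM-relax. The optimal count remains open for nonlinear rewards when $D\gg\log N$, and for linear rewards when $D\gg\varepsilon^{-4}\log N$.

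## Appendix Contents

- A: Extended Discussion of Related Work
- B: Analysis of Iterated Tilting
- C: Proof of the Lower Bounds

## A Extended Discussion of Related Work

**Computing maximum entropy distributions.** Singh and Vishnoi (2014) and Straszak and Vishnoi (2019) give polynomial-time algorithms on finite supports. They use counting oracles, and their bounds depend on the dimension and on the geometry of the moment polytope. Khalifa et al. (2021) and Bobrin et al. (2026) estimate the tilt from base samples, as CGM-reward does. Resampling from an updated tilt goes back at least to Geyer and Thompson (1992). Haghtalab et al. (2025) study a trade-off between rounds and samples in multi-distribution learning.

**Tools for the upper bound.** The exponent $2/3$ for ball oracles, and the angle inequality in Proposition B.5, are due to Carmon et al. (2020). Carmon et al. (2021) use importance sampling of a softmax inside a ball. Gaussian smoothing and reweighting come from Duchi et al. (2012), Bubeck et al. (2019) and Carmon et al. (2023). Diakonikolas and Guzmán (2024) observe that distant random queries can evade parallel lower bounds.

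Our proximal iteration is that of Doikov and Nesterov (2020), and we charge inner iterations to its potential as Kovalev and Gasnikov (2022) do. Accumulating quadratic penalties follows Allen-Zhu (2018) and Lan et al. (2023). The norm penalty in $f_0$ is a smooth form of those studied by Dudík et al. (2007).

**Tools for the lower bounds.** Chains of hidden random directions are standard (Nemirovski, 1994). Our background component plays the role of the wall function of Bubeck et al. (2019). Here the construction must be a probability model with a given KL budget, and in case (a) it must withstand every measurable reward.

## B Analysis of Iterated Tilting

We first reduce Theorem 2.1 to finding a small gradient. We then show that one round suffices for a minimization over a ball, and count the balls needed.

If $D\le\varepsilon^2/2$, Pinsker's inequality gives $\|\mathbb E_Pg\|\le\sqrt{2D}\le\varepsilon$, so $\widehat\alpha=0$ satisfies (2) and (3). We assume $D>\varepsilon^2/2$ in Appendices B.1–B.4.

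### B.1 The Dual Objective

The Hessian of $F$ is the covariance of $g$ under $p_\alpha$. Hence $0\preceq\nabla^2F_t\preceq I$ for all $t\ge0$. For calibrated $q$ of finite divergence, the formula $\log(dp_\alpha/dP)=\alpha^\top g-F(\alpha)$ gives
$$\mathrm{KL}(q\|P)-\mathrm{KL}(q\|p_\alpha)=-F(\alpha),\qquad\mathrm{KL}(p_\alpha\|P)=\alpha^\top\nabla F(\alpha)-F(\alpha). \tag{4}$$
In particular $F\ge-D$. Since $F(0)=0$ and the penalty is smallest at $0$, we have $f_0(0)-\inf f_0\le D$.

**Lemma B.1.** *For all $t\ge0$, $F\le F_t\le F+t^2/2$.*

*Proof.* The first inequality follows from convexity. For the second, Jensen's inequality gives
$$F_t(\alpha)-F(\alpha)=\mathbb E_G\log\mathbb E_{p_\alpha}e^{tG^\top g}\le\log\mathbb E_{p_\alpha}e^{t^2\|g\|^2/2}\le t^2/2.\qquad\square$$

**Lemma B.2.** *If $\|\nabla f_0(\alpha)\|\le\varepsilon/4$, then step 4 of Algorithm 1 returns a vector satisfying (2), (3) and $\widehat\alpha^\top\nabla F(\widehat\alpha)\le0$.*

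*Proof.* The penalty in $f_0$ has gradient of norm at most $\varepsilon/2$, so $\|\nabla F(\alpha)\|\le3\varepsilon/4$. If $\|\alpha\|<\varepsilon/4$, then $\widehat\alpha=0$, and smoothness gives $\|\nabla F(0)\|\le\varepsilon$. Otherwise $\widehat\alpha=\alpha$ and
$$\alpha^\top\nabla F(\alpha)\le\frac\varepsilon4\|\alpha\|-\frac\varepsilon{2\sqrt2}\|\alpha\|\le0.$$
In both cases $\widehat\alpha^\top\nabla F(\widehat\alpha)\le0$, and (4) gives (3). $\square$

### B.2 Gradient Estimates from One Round

Call a pair $(t,a)$ *admissible* if either $t=0$ and $a\le\gamma/4$, or $t>0$ and $a\le t\sqrt\gamma$. A *batch* at $y$ consists of $n$ independent pairs $(G_i,x_i)$, with $G_i\sim\mathcal N(0,I_d)$ and $x_i\sim p_{y+tG_i}$.

**Lemma B.3.** *Let $(t,a)$ be admissible and $\|u\|\le a$. A batch at $y$ gives an estimate of $\nabla F_t(y+u)$ with mean squared error at most $4e^\gamma/n$.*

*Proof.* Write $g_i=g(x_i)$. For $t=0$, use $\sum w_ig_i/\sum w_i$, where $w_i=e^{u^\top g_i}\in[e^{-a},e^a]$. The vectors $w_i(g_i-\nabla F(y+u))$ are independent and centered, with norm at most $2e^a$. The denominator is at least $ne^{-a}$. The mean squared error is therefore at most $4e^{4a}/n$.

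For $t>0$, use $n^{-1}\sum w_ig_i$, where $w_i=\exp(u^\top G_i/t-\|u\|^2/(2t^2))$. A Gaussian change of measure gives
$$\mathbb E[w_ig_i]=\mathbb E[w_i\nabla F(y+tG_i)]=\nabla F_t(y+u).$$
Moreover, $\mathbb Ew_i^2=e^{\|u\|^2/t^2}\le e^\gamma$. $\square$

Many batches at $y$ can be drawn in the same round. Using a fresh batch for each estimate, we can therefore estimate gradients at adaptively chosen points of the ball without another round.

**Lemma B.4.** *Let $(t,a)$ be admissible. Let $\psi=F_t+\chi$, where $\chi$ is known and $0\prec\mu I\preceq\nabla^2\psi\preceq LI$, and let $0<\eta<a$. Then $\lceil(L/\mu)\log(2a/\eta)\rceil$ gradient estimates from one round, each with error at most $\mu\eta/2$, locate the minimizer of $\psi$ over $\{\|\alpha-y\|\le a\}$ to within $\eta$.*

*Proof.* Run projected gradient descent from $y$ with step $1/L$. The exact update fixes the minimizer and contracts distances by $1-\mu/L$. Estimation adds an error of at most $\mu\eta/(2L)$ per step. After $J$ steps, the distance is at most $ae^{-J\mu/L}+\eta/2$. $\square$

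### B.3 Acceleration

Put $\Pi=(2+D)/\varepsilon$. Call a positive quantity *controlled* if it lies between $\Pi^{-C}$ and $\Pi^C$ for a universal $C$.

**Proposition B.5.** *Let $(t,a)$ be admissible. Let $f=F_t+\chi$, where $\chi$ is known and $0\preceq\nabla^2f\preceq LI$. Suppose a minimizer $\beta^*$ and a starting point $\beta_0$ satisfy*
$$f(\beta_0)-f(\beta^*)\le\Delta,\qquad\|\beta_0-\beta^*\|\le B,$$
*with $a,B,\Delta,L$ controlled. If all gradient estimates meet a sufficiently small controlled tolerance, then at most $13+14(B/a)^{2/3}$ rounds produce a point with gap at most $\Delta/64$. Each round uses a controlled number of estimates and is centered within $5B$ of $\beta_0$.*

The proof has two parts. A potential bounds the sum of squared lengths of the proximal steps, and each step costs a number of rounds governed by its squared length.

*Proof.* Set
$$\theta=\min\{1/2,(a/B)^{2/3}\},\qquad K=\lceil6/\theta\rceil,\qquad A_k=\frac{B^2}{2\Delta}(1-\theta)^{-k},$$
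$$\eta=\min\Big\{\frac{a^2}{16(B+a)},\ \frac B{4K\sqrt{A_KL+\theta^{-2}}}\Big\}.$$
Since $e^6\le A_K/A_0\le e^{13}$, these quantities are controlled for $k\le K$.

Start with $z_0=\beta_0$. For $k=1,\dots,K$, define
$$y_k=(1-\theta)\beta_{k-1}+\theta z_{k-1},\qquad\psi_k(\beta)=f(\beta)+\frac{\|\beta-y_k\|^2}{2\theta^2A_k},\qquad Z_k(\beta)=z_{k-1}+\frac{\beta-y_k}\theta.$$
Let $\bar\beta_k$ minimize $\psi_k$. Compute $\beta_k$ within $\eta$ of $\bar\beta_k$ as described below, and set $z_k=Z_k(\beta_k)$.

*The potential.* Let
$$\Phi_k(\beta)=A_k\big(f(\beta)-f(\beta^*)\big)+\tfrac12\|Z_k(\beta)-\beta^*\|^2,\qquad\phi_k=\Phi_k(\beta_k),$$
and let $\phi_0=A_0(f(\beta_0)-f(\beta^*))+\frac12\|z_0-\beta^*\|^2\le B^2$.

The point $\beta'=(1-\theta)\beta_{k-1}+\theta\beta^*$ has $Z_k(\beta')=\beta^*$. Strong convexity gives
$$A_k\psi_k(\bar\beta_k)+\frac{\|\beta'-\bar\beta_k\|^2}{2\theta^2}\le A_k\psi_k(\beta').$$
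Substituting $f(\beta')\le(1-\theta)f(\beta_{k-1})+\theta f(\beta^*)$ and $(1-\theta)A_k=A_{k-1}$ yields
$$\Phi_k(\bar\beta_k)+\frac{\|\bar\beta_k-y_k\|^2}{2\theta^2}\le\phi_{k-1}. \tag{5}$$

The function $\Phi_k$ is nonnegative, and its gradient is $H$-Lipschitz for $H=A_KL+\theta^{-2}$. Thus $\|\nabla\Phi_k\|^2\le2H\Phi_k$, so $\sqrt{\Phi_k}$ is $\sqrt H$-Lipschitz. If $\phi_{k-1}\le2B^2$, it follows that
$$\phi_k\le\Big(\sqrt{\Phi_k(\bar\beta_k)}+\frac B{4K}\Big)^2\le\Phi_k(\bar\beta_k)+\frac{B^2}K.$$
By induction with (5),
$$\phi_k+\sum_{i\le k}\frac{\|\bar\beta_i-y_i\|^2}{2\theta^2}\le B^2\Big(1+\frac kK\Big)\le2B^2. \tag{6}$$
The final gap is at most $2B^2/A_K\le4e^{-6}\Delta\le\Delta/64$. Also, (5) gives $\|\bar\beta_k-y_k\|\le2\theta B\le B$.

*Computing one proximal step.* Start at $w_0=y_k$. Let $\bar w_i$ minimize $\psi_k$ over the ball of radius $a$ about $w_i$. By Lemma B.4, one round gives $w_{i+1}$ within $\eta$ of $\bar w_i$. If $\|w_{i+1}-w_i\|<a-\eta$, then $\bar w_i$ is interior to the ball and equals $\bar\beta_k$. We then stop and set $\beta_k=w_{i+1}$.

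Otherwise $\|\bar w_i-w_i\|\ge a-2\eta$. Either $\bar w_i=\bar\beta_k$, or $\nabla\psi_k(\bar w_i)$ is a positive multiple of $w_i-\bar w_i$. By monotonicity of the gradient, both cases give $(w_i-\bar w_i)^\top(\bar w_i-\bar\beta_k)\ge0$. Hence, as long as $\|w_i-\bar\beta_k\|\le B$,
$$\|w_{i+1}-\bar\beta_k\|^2\le\|w_i-\bar\beta_k\|^2-(a-2\eta)^2+2\eta B+\eta^2\le\|w_i-\bar\beta_k\|^2-a^2/2.$$
The distance therefore stays at most $B$, and step $k$ takes at most $1+2\|\bar\beta_k-y_k\|^2/a^2$ rounds. By (6), the total is at most
$$K+8\theta^2B^2/a^2\le13+14(B/a)^{2/3}.$$

Finally, (6) places each $z_k$ within $3B$ of $\beta_0$. The same holds for the convex combinations $y_k$ and $\beta_k=(1-\theta)\beta_{k-1}+\theta z_k$. Each center $w_i$ is within $2B$ of $y_k$. $\square$

### B.4 Proof of Theorem 2.1

We first suppose that all gradient estimates meet their tolerances, and bound the probability of this event at the end.

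**Correctness.** We claim that $f_s(\alpha_s)-\inf f_s\le\Delta_s$ for $s\le S$. The case $s=0$ was shown in Appendix B.1.

Suppose the claim holds at $s$. Since $f_{s+1}\ge f_s$ with equality at $\alpha_s$, the gap of $\alpha_s$ for $f_{s+1}$ is also at most $\Delta_s$. By $\lambda_s$-strong convexity, the minimizer of $f_{s+1}$ is within $B_s$ of $\alpha_s$.

For $s<S$, Lemma B.1 shows that replacing $F$ by $F_{t_s}$ raises the objective by between $0$ and $\Delta_s/32$. For the smoothed objective, $\alpha_s$ therefore has gap at most $2\Delta_s$ and distance at most $2B_s$ from the minimizer. Proposition B.5 reduces that gap to $\Delta_s/32$. The gap of $\alpha_{s+1}$ for $f_{s+1}$ is then at most $\Delta_s/16=\Delta_{s+1}$, which proves the claim. Strong convexity also gives $\|\alpha_{s+1}-\alpha_s\|\le\frac54B_s$.

Let $\bar\alpha$ minimize $f_{S+1}$. It lies in the ball used in step 3. For each $s\le S$,
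$$\|\bar\alpha-\alpha_s\|\le\tfrac54\sum_{j\ge s}B_j\le\tfrac32B_s.$$
Since $\nabla f_{S+1}(\bar\alpha)=0$ and $\lambda_sB_s=2^{-s}\varepsilon/24$,
$$\|\nabla f_0(\bar\alpha)\|\le\sum_{s\le S}\lambda_s\|\bar\alpha-\alpha_s\|\le\varepsilon/8.$$
The penalty in $f_0$ has Hessian at most $2I$, so $\nabla f_0$ is $3$-Lipschitz. The point from step 3 thus has $\|\nabla f_0(\alpha)\|\le\varepsilon/4$, and Lemma B.2 applies.

**Rounds.** We have $a_s\ge4^{-s}a_0$ and $a_0\ge c\sqrt{\log N(D+\log N)}$, so $B_s/a_s\le C2^{-s}Q$. The number of rounds is at most
$$1+\sum_{s<S}\big(13+14(2B_s/a_s)^{2/3}\big)\le1+13S+CQ^{2/3}.$$
Put $X=D/(\varepsilon\log N)$, so that $S=\max\{0,\lceil\log_8(384X)\rceil\}$. Since $Q\ge X/\sqrt{1+X}$, we have $X\le Q+Q^2$. If $S\ge1$, then $Q\ge c$, and so $S\le C\log(2+Q)\le CQ^{2/3}$. This proves the round bound.

For the unperturbed variant, $B_s/a_s=384\cdot8^{-s}X$, and the same argument gives $1+CX^{2/3}$ rounds. By Proposition B.5, all its centers have norm $O(B_0)=O(D/\varepsilon)$.

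**Samples.** All parameters passed to Lemma B.4 and Proposition B.5 are controlled. For $S=0$, this follows from $D>\varepsilon^2/2$. For $S\ge1$, we also use $1\le\gamma<4B_0$, which gives $8^S\le32B_0$.

There is therefore a universal $C_1$ such that at most $\Pi^{C_1}$ batches are needed and tolerance $\Pi^{-C_1}$ suffices. Take $n=\lfloor N\Pi^{-C_1}\rfloor$, and abort with output $0$ if the round or batch bound would be exceeded. Given the center of its round, each evaluation point is independent of the batch used for it. By Lemma B.3, Markov's inequality and a union bound, some estimate misses its tolerance with probability at most
$$4\Pi^{3C_1}\sqrt N/n.$$
This is at most $N^{-1/4}$ when $N\ge\Pi^C$ and $C$ is large enough. $\square$

### B.5 Convergence to the Maximum Entropy Solution

*Proof of Corollary 2.2.* The minimum of $\mathrm{KL}(\cdot\|P)$ is attained on any convex set of distributions that is closed in total variation and contains a member of finite divergence (Csiszár, 1975, Theorem 2.1). The calibrated distributions form such a set because $g$ is bounded. Thus $p^*$ exists.

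Let $D_\varepsilon=\inf\{\mathrm{KL}(q\|P):\|\mathbb E_qg\|\le\varepsilon\}$. By (2) and (3),
$$\mathrm{KL}(p^*\|p_{\widehat\alpha})\le D_0-D_\varepsilon.$$
To see that $D_\varepsilon\to D_0$, take near-minimizers along a sequence $\varepsilon\to0$. Their densities have bounded entropy, so they are uniformly integrable and have a subsequence converging weakly in $L^1(P)$. The limit is calibrated. Weak lower semicontinuity of KL gives $D_0\le\lim D_\varepsilon$, and the reverse inequality is immediate.

If $p^*=p_{\alpha^*}$, then $\nabla F(\alpha^*)=0$, and the symmetrized divergence equals $(\widehat\alpha-\alpha^*)^\top\nabla F(\widehat\alpha)$. This is at most $\varepsilon\|\alpha^*\|$ by (2) and $\widehat\alpha^\top\nabla F(\widehat\alpha)\le0$. $\square$

**Remark.** Suppose $h^*$ is a relative interior target. The moments of distributions with bounded density form a dense convex subset of the attainable moments, so they include $h^*$. Hence Theorem 2.1 applies with some finite $D$.

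Let $V$ be the span of the support of $g$. Projecting $\alpha$ onto $V$ leaves $p_\alpha$ unchanged. For nonzero $u\in V$, the interior condition gives $P(u^\top g>0)>0$. Thus $F$ tends to infinity along every ray of $V$, and the convex set $V\cap\{F\le0\}$ is compact. By (4), each successful output has $F(\widehat\alpha)\le0$. As $\varepsilon\to0$, the projected outputs therefore have a limit point $\alpha^*$ with $\nabla F(\alpha^*)=0$, and (4) shows that $p_{\alpha^*}=p^*$. This is the theorem of Smith et al. for bounded $h$.

## C Proof of the Lower Bounds

We build a random base model from a chain of rare atoms and a diffuse background. Accurate calibration requires mass on the last atom, but each round can advance only two places along the chain. A technical lemma about the sphere is deferred to the end.

### C.1 The Base Model

Set
$$T=2R+2,\qquad\Lambda=6\log N,\qquad M=\lceil4D+\Lambda\rceil,\qquad b=\frac D{2T}.$$
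We may assume $d\ge\max\{8M,2D/\varepsilon^2\}$. Choose $\Gamma$, $\delta$ and a background distribution $\sigma$ as follows, where $\rho=b/\Gamma\in(0,1]$ and $v,v'$ are independent uniform unit vectors.

| Case | $\Gamma$ | $\delta$ | $\sigma$ |
|---|---|---|---|
| (a) | $M+\Lambda$ | $1/4$ | equal mixture of the laws of $\delta((1-\rho)v-v')$ and $\delta(1-\rho)v$ |
| (b) | $\max\{b,\Lambda\}$ | $\min\{1/4,\ \Gamma/(10\sqrt{\Lambda M})\}$ | law of $v$ |
| (c) | $\max\{b,\Lambda\}$ | $1/4$ | law of $v$ |

In the three cases, $\delta\rho$ is respectively at least
$$\frac b{4(M+\Lambda)},\qquad\min\Big\{\frac14,\frac b{10\sqrt{\Lambda M}}\Big\},\qquad\frac14\min\Big\{1,\frac b\Lambda\Big\}.$$
Since $T\le4R$, the hypothesis on $R$, with $c$ small enough, gives
$$\delta\rho>12\varepsilon\sqrt T. \tag{7}$$
Using $\delta\le1/4$, $\rho^2\le\rho\le1$ and $\Gamma\ge\Lambda>4$, we deduce
$$\rho>48\varepsilon,\qquad T\varepsilon^2<1/2304,\qquad D=2T\rho\Gamma\ge8T\rho,\qquad d\ge2D/\varepsilon^2\ge40T^2. \tag{8}$$
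Also, $e^{-\Lambda/2}=N^{-3}\le\varepsilon^2/N$.

Draw independent uniform unit vectors $v_1,\dots,v_T$, and put $v_{T+1}=0$. Define atoms and their costs by
$$g_0=-\delta\rho v_1,\qquad b_0=0,$$
$$g_j=\delta\big((1-\rho)v_j-v_{j+1}\big),\qquad b_j=\Gamma+(j-1)b\qquad(1\le j\le T).$$
The atoms are almost surely distinct. Let $P$ be the normalization of
$$\nu=\sum_{j=0}^Te^{-b_j}[g_j]+e^{-M}\sigma,$$
where $[x]$ denotes a point mass. The distribution $\sigma$ is atomless and rotation invariant, so $0$ is an interior moment of $P$.

**Lemma C.1.** *Some calibrated distribution has divergence at most $D$ from $P$.*

*Proof.* Put $q_0=[g_0]$ and $q_k=(1-\rho)q_{k-1}+\rho[g_k]$. Induction, using $\rho\Gamma=b$, gives
$$\sum_jq_k(g_j)\,g_j=-\delta\rho v_{k+1},\qquad\sum_jq_k(g_j)\,b_j=kb. \tag{9}$$
Thus $q_T$ is calibrated. Its divergence is at most $Tb+\log\nu(\mathbb R^d)$. The first term equals $D/2$. By (8), the second is at most $(T+1)e^{-\Lambda}\le2T\varepsilon\le D/2$. $\square$

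### C.2 Calibration Requires the Last Atom

Let $W$ be the Gram matrix of $v_1,\dots,v_T$. Since $\mathbb E\|W-I\|_F^2=T(T-1)/d$, Markov's inequality and (8) show that $W\succeq I/2$ with probability at least $9/10$.

**Proposition C.2.** *Suppose $W\succeq I/2$. Every distribution $q$ with $\mathrm{KL}(q\|P)\le2D$ and $q(g_T)\le\rho/4$ has $\|\mathbb E_qx\|>\varepsilon$.*

*Proof.* Let $w$ be the mass of $q$ outside the atoms. The corresponding mass under $P$ is at most $e^{-M}$. Data processing gives $wM-\log2\le2D$, so $w\le1/2$.

If $w>0$, let $q'$ be the conditional law of $q$ outside the atoms. The chain rule gives $w\,\mathrm{KL}(q'\|\sigma)\le2D$. By Lemma C.4(i), $\mathbb E_\sigma e^{\alpha^\top x}\le e^{\|\alpha\|^2/(2d)}$ in all three cases. The variational inequality for KL therefore yields
$$\mathrm{KL}(q'\|\sigma)\ge\sup_\alpha\Big\{\alpha^\top\mathbb E_{q'}x-\frac{\|\alpha\|^2}{2d}\Big\}=\frac d2\|\mathbb E_{q'}x\|^2.$$
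The background's contribution to $\mathbb E_qx$ thus has norm at most $\sqrt{4wD/d}\le\varepsilon$.

Since $W\succeq I/2$, there is a vector $u$ with $u^\top v_j=1$ for $1\le j\le T$ and $\|u\|\le\sqrt{2T}$. We have $u^\top g_j=-\delta\rho$ for $j<T$, and $u^\top g_T=\delta-\delta\rho$. Hence
$$u^\top\sum_jq(g_j)g_j=-\delta\rho(1-w)+\delta q(g_T)\le-\delta\rho/4.$$
By (7), the atoms' contribution has norm at least $\delta\rho/(4\sqrt{2T})>2\varepsilon$. The triangle inequality finishes the proof. $\square$

### C.3 Later Atoms Remain Hidden

**Proposition C.3.** *Fix $0\le k\le T-2$, the vectors $v_1,\dots,v_k$, and a reward $r$ permitted in the case under consideration. For $k+2\le j\le T$,*
$$\mathbb E\,p_r(g_j)\le e^{-\Lambda/2},$$
*where the expectation is over $v_{k+1},\dots,v_T$.*

In case (a), an undiscovered atom looks like a background sample. In case (b), earlier atoms outweigh it for moderate $\alpha$, and the background outweighs it for large $\alpha$.

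*Proof.* We use $p_r(g_j)=e^{r(g_j)-b_j}/\int e^r\,d\nu$.

*Case (a).* The law of $g_j$ is one of the two components of $\sigma$, so $\mathbb Ee^{r(g_j)}\le2\int e^r\,d\sigma$. The denominator is at least $e^{-M}\int e^r\,d\sigma$. Therefore
$$\mathbb E\,p_r(g_j)\le2e^{M-\Gamma}=2e^{-\Lambda}\le e^{-\Lambda/2}.$$

*Cases (b) and (c).* Write $r(x)=\alpha^\top x$. A maximum is at least an average, so (9) gives
$$\log\int e^r\,d\nu\ge\max_i(\alpha^\top g_i-b_i)\ge-\delta\rho\,\alpha^\top v_{k+1}-kb.$$
We have $b_j-kb\ge\Gamma$. Put $\tau=\Lambda/\Gamma\le1$. Since $p\le p^\tau$ for $p\in[0,1]$,
$$p_\alpha(g_j)\le\exp\Big(-\Lambda+\tau\delta\,\alpha^\top\big((1-\rho)v_j-v_{j+1}+\rho v_{k+1}\big)\Big).$$
The three vectors are independent, and $(1-\rho)^2+1+\rho^2\le2$. By Lemma C.4(i),
$$\mathbb E\,p_\alpha(g_j)\le\exp\big(-\Lambda+\tau^2\delta^2\|\alpha\|^2/d\big).$$
This settles case (c). In case (b), $\tau^2\delta^2\le\Lambda/(100M)$, so it settles every $\alpha$ with $\|\alpha\|^2\le48Md$.

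For larger $\alpha$, let $m(\alpha)=\mathbb Ee^{\alpha^\top v}$. The denominator is at least $e^{-M}m(\alpha)$. Lemma C.4(ii) gives $\mathbb Ee^{\alpha^\top g_j}\le m(\alpha)^{2\delta}\le m(\alpha)^{1/2}$. By Lemma C.4(iii),
$$\mathbb E\,p_\alpha(g_j)\le e^Mm(\alpha)^{-1/2}\le e^{-M}\le e^{-\Lambda/2}.\qquad\square$$

### C.4 Proof of Theorem 3.1

Consider a modified run in which the draws of round $i$ come from the requested tilts of $\nu$ with the atoms $g_j$, $j\ge2i$, deleted. The remaining measure depends only on $v_1,\dots,v_{2i}$. By induction, the rewards of round $i$, together with $v_1,\dots,v_{2i-2}$, are independent of $v_{2i-1},\dots,v_T$. Likewise, the final reward and $v_1,\dots,v_{T-2}$ are independent of $v_{T-1},v_T$.

For a reward $r$ in round $i$, the true and modified sampling laws have total variation distance $\sum_{j\ge2i}p_r(g_j)$. Couple the two runs draw by draw. By Proposition C.3 with $k=2i-2$, they ever differ with probability at most
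$$NTe^{-\Lambda/2}\le T\varepsilon^2<1/2304.$$

Now apply Proposition C.3 with $k=T-2$ to the output of the modified run. By Markov's inequality and (8), that output puts mass greater than $\rho/4$ on $g_T$ with probability at most $4e^{-\Lambda/2}/\rho\le1/12$.

Consequently, with probability at least $1-\frac1{2304}-\frac1{12}-\frac1{10}>\frac34$, the true output has $\widehat p(g_T)\le\rho/4$ and $W\succeq I/2$. On this event, Proposition C.2 shows that its calibration error exceeds $\varepsilon$ or its divergence exceeds $2D$.

This probability averages over $v_1,\dots,v_T$, so some fixed choice gives failure probability at least $3/4$. By Lemma C.1, the corresponding base model has all the required properties. $\square$

**Lemma C.4.** *Let $v$ be uniform on the unit sphere of $\mathbb R^d$, and let $m(\alpha)=\mathbb Ee^{\alpha^\top v}$.*

*(i) $1\le m(\alpha)\le e^{\|\alpha\|^2/(2d)}$.*

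*(ii) $m(\pm s\alpha)\le m(\alpha)^s$ for $0\le s\le1$.*

*(iii) If $M$ is a positive integer, $d\ge8M$ and $\|\alpha\|^2\ge48Md$, then $m(\alpha)\ge e^{4M}$.*

*Proof.* The even moments of one coordinate of $v$ give
$$m(\alpha)=\sum_{k\ge0}\frac{\|\alpha\|^{2k}}{2^kk!\;d(d+2)\cdots(d+2k-2)}.$$
The term $k=0$ equals $1$, and the product $d(d+2)\cdots(d+2k-2)$ is at least $d^k$. This proves (i). Symmetry and Jensen's inequality prove (ii).

For (iii), keep only the term $k=4M$. Since $k!\le k^k$ and $d+2k\le2d$, that term is at least $(\|\alpha\|^2/(4kd))^k\ge3^k\ge e^{4M}$. $\square$
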